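# EXACT RELAXATIONS OF SPARSE QUARTIC OPTIMIZATION NEED AS MANY PARAMETERS AS COUPLED VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a polynomial of degree at most $d$ be a sum of terms in small blocks of variables. We minimize it over a basic closed semi-algebraic set $\mathbf K\subset\mathbb R^n$ that has nonempty interior and the same sparsity pattern. Under compactness and the running intersection property, Lasserre's sparse SDP-relaxations converge to the minimum. We ask whether a single relaxation can be exact for all such objectives.

We allow auxiliary variables, and linear matrix inequalities of any size imposed along a semi-algebraic family with $m$ parameters. This includes exact nonnegativity constraints on polynomials of any degree in $m$ variables. Let $c$ be the number of variables in the largest connected component of the pattern. We prove that if $d\ge4$ and $c\ge3$, then the smallest possible $m$ is $c$. In particular:

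(a) Two overlapping blocks of two variables already rule out an exact semidefinite formulation for quartics.

(b) A chain of two-variable blocks on $n\ge3$ variables needs $n$ parameters, as many as the dense problem.

We also determine all patterns and degrees for which every nonnegative sparse polynomial on $\mathbb R^n$ is a sum of squares.

## 1. Introduction

Our subject is the problem

$$\mathbf P:\qquad \inf\,\{f(x)\mid x\in\mathbf K\},\qquad \mathbf K=\{x\in\mathbb R^n\mid g_j(x)\ge0,\ j\in J\},\tag{1.1}$$

with finitely many polynomial constraints and sparse data. Blocks $I_1,\dots,I_p$ covering $\{1,\dots,n\}$ are given. Each $g_j$, and each monomial of $f$, involves the variables of one block only.

Waki et al. [17] proposed semidefinite programming (SDP) relaxations of $\mathbf P$ with one moment matrix per block. Lasserre [11] added a ball constraint to each block. He proved convergence when $\mathbf K$ is compact and the blocks have the running intersection property. His proof passes to infinite moment sequences, represents them by a measure on each block, and glues these measures along their common marginals. In the limit, therefore, the whole problem is described by moment problems in a few variables.

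An objective of degree $d$, however, depends on finitely many moments. This suggests a question: *does the gluing step have a finite version?* Suppose that the moment problem on each block could be solved exactly, in any finite degree. Suppose also that we may add any linear matrix inequalities (LMIs), sparse or not. Can we then write one relaxation that is exact for every sparse objective of degree $d$? If the blocks are too small for this, in how many variables must we be able to solve moment problems?

Quartics with blocks of two variables look like the most favorable case. By Hilbert's theorem [8], the unconstrained problem on each block is then a small SDP.

**Contribution.** We call a convex cone *$m$-representable* if it is the projection of a cone defined by an $m$-dimensional semi-algebraic family of LMIs. For $m=0$ this is semidefinite representability. For general $m$ it covers the duals of all the relaxations just described, with moment problems in at most $m$ variables.

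Let $c$ be the number of variables in the largest connected component of the pattern. Assume that $\mathbf K$ has nonempty interior, $d\ge4$ and $c\ge3$. Theorem 3.2 states that the cone of sparse polynomials of degree at most $d$ that are nonnegative on $\mathbf K$ is $m$-representable *if and only if $m\ge c$*. Thus splitting the problem into independent problems is the only way to lower $m$. The sizes of the blocks, the sizes of their overlaps and the running intersection property have no effect.

We draw three consequences.

(a) If moreover $\mathbf K$ is compact, every relaxation built from LMIs and exact moment constraints in fewer than $c$ variables has a gap on an open set of objectives.

(b) Nonnegative sparse polynomials on $\mathbb R^n$ are all sums of squares (s.o.s.) only when each component is one of Hilbert's cases. The squares are allowed to be dense.

(c) The number of parameters can grow linearly with the number of variables for quadratic objectives, convex quadratic constraints and a chain of five-variable blocks.

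**Link with related literature.** The sparse hierarchy has been studied for its convergence rate [9], its tightness for a given objective [13], and the extraction of minimizers [5]. Nie and Demmel [12] observed that the sparse s.o.s. bound can be weaker than the dense one, even under the running intersection property. These results concern particular relaxations. Ahmadi, Dibek and Hall [1] proved an analogue of Hilbert's theorem for sums of a separable polynomial and a dense quadratic.

The closest result is that of Scheiderer [16]: outside Hilbert's cases, the dense cone of nonnegative polynomials has no semidefinite representation. Fawzi [6] gave an elementary version of the argument for downward closed sets of monomials, and Bodirsky, Kummer and Thom [3] treated copositive matrices. In our terms, these results exclude $m=0$. Theorem 3.2 determines the exact value of $m$, down to the sparsest connected patterns. To our knowledge that value was not known even for dense quartics.

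We borrow three ideas. Factorizing a lift is due to Yannakakis and, for general cones, to Gouveia, Parrilo and Thomas [7]. Rescaling a semi-algebraic factorization at a generic point is the method of [16, 6], which §4.1 extends to families of LMIs. The growth argument in §4.2 is related to the necessity of natural generators for unbounded subsets of the line, proved by Kuhlmann and Marshall [10].

Section 2 fixes the terminology. Section 3 states the theorem and derives its consequences, and Section 4 proves it. Four auxiliary lemmas are collected in the appendix.

## 2. Notation and definitions

Capital letters denote indeterminates and small letters denote points. We write $\mathbb S^N$ for the real symmetric $N\times N$ matrices and $C^*$ for the dual of a cone $C$.

We use the following standard facts of semi-algebraic geometry [2]. Closures and semi-algebraic images do not increase dimension. A semi-algebraic family of nonempty sets has a semi-algebraic selection. A semi-algebraic map on an open set is analytic on a dense open subset.

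### 2.1. Sparse polynomials

Let $\mathbb R_d[X(I)]$ be the space of polynomials of degree at most $d$ in the variables $X_i$, $i\in I$. Put

$$V_d:=\sum_{k=1}^p\mathbb R_d[X(I_k)],\qquad P_d(\mathbf K):=\{f\in V_d\mid f\ge0\text{ on }\mathbf K\}.$$

The space $V_d$ is invariant under translations and under rescaling of each variable. For $f\in V_d$, the value of $\mathbf P$ is $\sup\{\lambda\mid f-\lambda\in P_d(\mathbf K)\}$.

The *graph of the pattern* has vertices $1,\dots,n$, two of them being adjacent when they lie in a common block. We denote by $c$ the number of vertices in its largest connected component.

### 2.2. Representable cones

A *pencil* is a linear map $A:\mathbb R^k\to\mathbb S^N$. For a nonempty set $\mathcal A$ of pencils, let

$$\mathcal K(\mathcal A):=\{a\in\mathbb R^k\mid A(a)\succeq0\ \text{ for all }A\in\mathcal A\}.$$

**Definition 2.1.** A convex cone $C$ is *$m$-representable* if $C=\pi(\mathcal K(\mathcal A))$ for a linear map $\pi$ and a semi-algebraic set $\mathcal A$ of dimension at most $m$. There is no bound on $k$ or $N$. The least such $m$ is denoted by $\nu(C)$.

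Three classes of examples show the scope of the definition.

(i) A closed convex cone is $0$-representable exactly when it is semidefinite representable, that is, a spectrahedral shadow.

(ii) Let $S$ be semi-algebraic of dimension at most $m$. The symmetric polynomial matrices of given size and degree that are positive semidefinite on $S$ form an $m$-representable cone. The pencils are the evaluations at points of $S$.

(iii) Every closed convex semi-algebraic cone in $\mathbb R^{m+1}$ is $m$-representable. The pencils are $0$ and the unit vectors of the dual cone.

By Lemma 6.2, $m$-representability is preserved by linear images, linear preimages, finite products and closure.

### 2.3. Sums of squares along a direction

For $0\ne v\in\mathbb R^n$, let $\Sigma(v)$ be the set of polynomials $h^\top Gh$, where $h$ is a vector of polynomials and $G$ is a symmetric polynomial matrix such that

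$$G(x)\succeq0,\qquad G(x+tv)=G(x)\qquad(x\in\mathbb R^n,\ t\in\mathbb R).$$

This is a convex cone, and it depends only on the line $\mathbb Rv$. It contains all s.o.s. polynomials and all nonnegative polynomials that are constant along $v$. For an invertible linear map $L$, we have $g\in\Sigma(v)$ if and only if $g\circ L^{-1}\in\Sigma(Lv)$.

Suppose that $x=(u,t)\in\mathbb R^{n-1}\times\mathbb R$ and that $v$ is the direction of $t$. Expanding $h$ in powers of $t$ shows that $\Sigma(v)$ consists of the polynomials

$$\sum_{i,l\ge0}G_{il}(u)\,t^{i+l},\qquad G\text{ a polynomial matrix with }G(u)\succeq0\text{ for all }u.\tag{2.1}$$

## 3. Main result

**Assumption 3.1.** The set $\mathbf K$ in (1.1) has nonempty interior, and each $g_j$ involves the variables of one block only.

Neither compactness nor the running intersection property is assumed.

**Theorem 3.2.** *Let Assumption 3.1 hold. Suppose that $c\ge3$ and $d\ge4$, or that $c=2$ and $d\ge6$. Then*

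$$\nu(P_d(\mathbf K))=c.$$

*For these values of $c$ and $d$, the inequality $\nu(P_d(\mathbf K))\ge c$ holds for every set $\mathbf K\subset\mathbb R^n$ with nonempty interior.*

The proof occupies Section 4. Some assumption on the size of $\mathbf K$ is needed, since a finite set gives a polyhedral cone.

### 3.1. Relaxations with exact local moment constraints

For a compact semi-algebraic set $S$, let $M_e(S)$ be the cone of moment vectors, up to degree $e$, of finite measures on $S$. This cone is closed. Its dual consists of the polynomials of degree at most $e$ that are nonnegative on $S$.

A *relaxation with $m$-dimensional moment constraints* is a cone $\mathcal M\subset V_d^*$ with two properties.

- It contains the evaluations at all points of $\mathbf K$.
- It equals $\pi(\mathcal N\cap E)$, where $\pi$ is linear, $E$ is a subspace, and $\mathcal N$ is a finite product of positive semidefinite cones and cones $M_e(S)$ with $\dim S\le m$.

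Its value at $f\in V_d$ is

$$\operatorname{val}_{\mathcal M}(f):=\inf\{L(f)\mid L\in\mathcal M,\ L(1)=1\}.$$

Every level of the sparse hierarchy of [11], or of the dense hierarchy, is an example with $m=0$. Requiring in addition that the moments of each block come from a measure on a compact semi-algebraic set gives an example with $m=\max_k|I_k|$. The definition also permits measures in new variables that are nonlinear functions of the original ones.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, let $\mathbf K$ be compact. Let $\mathcal M$ be a relaxation with $m$-dimensional moment constraints, where $m<c$. Then*

$$\operatorname{val}_{\mathcal M}(f)<\min_{\mathbf K}f$$

*for all $f$ in a nonempty open subset of $V_d$.*

*Proof.* We may add the constraint $L(1)\ge0$ to $\mathcal M$ without changing its values. The dual cone

$$\mathcal M^*=(\pi^*)^{-1}\big(\,\overline{\mathcal N^*+E^\perp}\,\big)$$

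is closed and contained in $P_d(\mathbf K)$. It is $m$-representable by Lemma 6.2, so Theorem 3.2 shows that the inclusion is strict.

The polynomials of $V_d$ that are strictly positive on $\mathbf K$ form an open set, dense in $P_d(\mathbf K)$. Those outside $\mathcal M^*$ therefore form a nonempty open set. For such an $f$, some $L\in\mathcal M$ satisfies $L(f)<0$. Adding a small multiple of a point evaluation makes $L(1)>0$ and keeps $L(f)<0$. After normalization, $\operatorname{val}_{\mathcal M}(f)<0<\min_{\mathbf K}f$. $\square$

The open set depends on the relaxation. The corollary is therefore compatible with the convergence theorem of [11], and with finite convergence for individual objectives.

### 3.2. A sparse version of Hilbert's theorem

**Corollary 3.4.** *Let $d\ge2$ be even. The following are equivalent.*

(a) *Every polynomial in $P_d(\mathbb R^n)$ is a sum of squares in $\mathbb R[X_1,\dots,X_n]$.*

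(b) *The cone $P_d(\mathbb R^n)$ is semidefinite representable.*

(c) *Either $d=2$, or $c=1$, or $(c,d)=(2,4)$.*

*Proof.* Under (a), the cone is a linear section of the s.o.s. cone, which gives (b). Theorem 3.2 shows that (b) implies (c).

Assume (c). Nonnegative quadratics are s.o.s. In the other cases, write $f\in P_d(\mathbb R^n)$ as a sum of polynomials, one for each component. Their infima are finite and have a nonnegative sum. After shifting constants, each summand is nonnegative. It is a univariate polynomial or a bivariate quartic, hence s.o.s. by [8]. $\square$

### 3.3. Quadratic objectives and convex constraints

For $n\ge3$, let $\mathbf K'\subset\mathbb R^{3n-1}$ be defined by

$$x_i^2\le s_i\le1\quad(1\le i\le n),\qquad (x_i-x_{i+1})^2\le t_i\le4\quad(1\le i<n).$$

This set is compact and convex, with nonempty interior. We use the blocks $\{x_i,x_{i+1},s_i,s_{i+1},t_i\}$, which have the running intersection property.

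**Corollary 3.5.** *For this pattern, $\nu(P_2(\mathbf K'))\ge n$.*

*Proof.* Let $\sigma$ be the substitution $S_i=X_i^2$, $T_i=(X_i-X_{i+1})^2$. It maps the sparse quadratics onto the space $V_4$ of the chain with blocks $\{i,i+1\}$. It also maps $P_2(\mathbf K')$ into $P_4([-1,1]^n)$.

The sparse quadratic

$$\theta:=\sum_i(S_i-X_i^2)+\sum_i\big(T_i-(X_i-X_{i+1})^2\big)$$

is nonnegative on $\mathbf K'$, and $\sigma(\theta)=0$. If $\sigma(h)>0$ on the cube, then $h>0$ on the zero set of $\theta$ in $\mathbf K'$. By compactness, $h+\lambda\theta>0$ on $\mathbf K'$ for large $\lambda$. Hence $P_4([-1,1]^n)$ is the closure of $\sigma(P_2(\mathbf K'))$. Now apply Lemma 6.2 and Theorem 3.2. $\square$

### 3.4. Examples

In the first two examples $n\ge3$, $d\ge4$, and Assumption 3.1 holds.

**Example 3.6. Strong coupling.** In the terminology of [11], only consecutive blocks may overlap. If all consecutive blocks do overlap, then $\nu(P_d(\mathbf K))=n$. This includes the pattern $I_k=\{k,k+1\}$ of the generalized Rosenbrock function. By §2.2(iii), adding closed convex semi-algebraic cones of bounded dimension to semidefinite programming never suffices to model these chains for all $n$.

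**Example 3.7. Weak coupling.** Here all blocks share a set of coupling variables and are otherwise disjoint. One coupling variable is enough to force $\nu(P_d(\mathbf K))=n$.

**Example 3.8. Three variables.** Let

$$F=Z^2+16\big(Y_1^2+2-(Z+1)^2\big)^2+16\big(Y_2^2+2-(Z-1)^2\big)^2 .$$

Then $F-\min F$ is nonnegative, and it is the sum of a quartic in $(Z,Y_1)$ and a quartic in $(Z,Y_2)$. By Proposition 4.2 it is not s.o.s.

## 4. Proofs

We first show that a representation with fewer than $n$ parameters gives certificates along finitely many fixed directions. We then construct a quartic on a star that has no certificate along the directions of the leaves. Finally we deform an arbitrary spanning tree into a star, in a way that carries all the fixed directions to leaf directions.

### 4.1. From a representation to finitely many directions

**Proposition 4.1.** *Let $n\ge2$, let $\mathbf K\subset\mathbb R^n$ have nonempty interior, and suppose that $P_d(\mathbf K)$ is $(n-1)$-representable. Then there are nonzero vectors $v_1,\dots,v_k$ such that*

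$$P_d(\mathbb R^n)\subset\Sigma(v_1)+\dots+\Sigma(v_k).\tag{4.1}$$

*Proof.* **Step 1: factorization.** Write $P_d(\mathbf K)=\pi(\mathcal K)$, where $\mathcal K=\mathcal K(\mathcal A)\subset\mathbb R^k$ and $\dim\mathcal A\le n-1$. After restricting the pencils to the span of $\mathcal K$, we may assume that $\mathcal K$ has nonempty interior. Replace $\mathcal A$ by the family given by Lemma 6.1.

Let $B\subset\mathbf K$ be an open ball. For $x\in B$, the linear form $a\mapsto\pi(a)(x)$ is nonnegative on $\mathcal K$. Hence

$$\pi(a)(x)=\sum_{j=1}^k\xi_j(x)^\top A_{j,x}(a)\,\xi_j(x)\qquad(a\in\mathbb R^k),\tag{4.2}$$

with $A_{j,x}\in\mathcal A$ and $\xi_j(x)\in\mathbb R^N$. Condition (4.2) is semi-algebraic, so these data can be chosen semi-algebraically in $x$. After shrinking $B$, they are analytic.

**Step 2: a local form for each term.** Fix $j$ and omit it from the notation. The differential of $x\mapsto A_x$ has rank at most $n-1$, because the image lies in $\mathcal A$. By the constant rank theorem, every nonempty open subset of $B$ contains an analytic chart $(u,t)\in\mathbb R^{n-1}\times\mathbb R$ in which $A_x=A_u$ does not depend on $t$.

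Let $s$ be the least integer such that $\xi,\partial_t\xi,\dots,\partial_t^s\xi$ are linearly dependent at every point of the chart. If $s=0$, the term vanishes and can be ignored. Otherwise restrict to the nonempty open set where the first $s$ vectors are independent. There

$$\partial_t^s\xi=\sum_{i<s}\gamma_i(u,t)\,\partial_t^i\xi\tag{4.3}$$

with analytic scalar coefficients $\gamma_i$.

Make these restrictions for $j=1,\dots,k$ in turn, and choose a point $x^0$ in the remaining open set. Center all the charts at $x^0$ and restrict them to small boxes.

For a fixed $j$, let $w_0,\dots,w_{s-1}$ be the scalar solutions of the differential equation (4.3) that satisfy $w_i(u,t)=t^i+O(t^s)$. They are analytic in $(u,t)$. Uniqueness of solutions gives

$$\xi(u,t)=\sum_{i<s}w_i(u,t)\,c_i(u),\qquad c_i(u):=\partial_t^i\xi(u,0)/i!.$$

The corresponding term of (4.2) is therefore

$$w(u,t)^\top G^a(u)\,w(u,t),\qquad G^a_{il}(u):=c_i(u)^\top A_u(a)\,c_l(u).\tag{4.4}$$

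For $a\in\mathcal K$ we have $G^a(u)\succeq0$. Since $G^a$ is linear in $a$, its entries lie in a finite-dimensional space of analytic functions that does not depend on $a$.

**Step 3: rescaling.** Let $f\in P_d(\mathbb R^n)$. For $\varepsilon>0$, the polynomial $f((X-x^0)/\varepsilon)$ belongs to $P_d(\mathbf K)$, so it equals $\pi(a_\varepsilon)$ for some $a_\varepsilon\in\mathcal K$. At $x=x^0+\varepsilon y$, identity (4.2) expresses $f(y)$ as a sum of $k$ nonnegative terms.

Consider one term, with chart $\psi$. As $\varepsilon\to0$, the maps $\psi_\varepsilon(y):=\psi(x^0+\varepsilon y)/\varepsilon$ converge locally uniformly to the invertible linear map $L:=D\psi(x^0)$. Their inverses converge locally uniformly to $L^{-1}$. With $(u,t)=\psi_\varepsilon(y)$, the term equals

$$w^\varepsilon(u,t)^\top H^\varepsilon(u)\,w^\varepsilon(u,t),\tag{4.5}$$

where

$$w_i^\varepsilon(u,t):=\varepsilon^{-i}w_i(\varepsilon u,\varepsilon t),\qquad H^\varepsilon_{il}(u):=\varepsilon^{i+l}G^{a_\varepsilon}_{il}(\varepsilon u).$$

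Here $H^\varepsilon(u)\succeq0$, and $w_i^\varepsilon\to t^i$ locally uniformly.

The quantity (4.5) lies between $0$ and $f(y)$. It is thus bounded for $\|u\|\le1$ and $|t|\le1$, uniformly for small $\varepsilon$. The matrices $\int_{-1}^1w^\varepsilon(w^\varepsilon)^\top dt$ converge, uniformly for $\|u\|\le1$, to the positive definite matrix $\big(\int_{-1}^1t^{i+l}dt\big)_{i,l}$. Integrating (4.5) in $t$ therefore bounds the trace of $H^\varepsilon(u)$, and hence all its entries, on the unit ball.

By Lemma 6.3, along a sequence $\varepsilon\to0$ the matrices $H^\varepsilon$ converge locally uniformly to a polynomial matrix $H$. It is positive semidefinite everywhere. The term converges to $\sum H_{il}(u)t^{i+l}$ with $(u,t)=Ly$. By (2.1), this limit belongs to $\Sigma(v)$ for $v:=L^{-1}(0,\dots,0,1)$.

The vector $v$ does not depend on $f$. Taking a common subsequence for the $k$ terms proves (4.1). $\square$

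### 4.2. A quartic on a star

Let $q\ge2$, and use the variables $Z,Y_1,\dots,Y_q$. Let $e_k$ be the direction of $Y_k$. Put

$$\zeta_k:=2k-q-1,\qquad b_k(Z):=2-(Z-\zeta_k)^2,$$

$$F:=Z^2+(q+2)^2\sum_{k=1}^q\big(Y_k^2+b_k(Z)\big)^2,\qquad\rho:=\min_{\mathbb R^{q+1}}F.\tag{4.6}$$

The $k$th square penalizes the values of $Z$ in an interval around $\zeta_k$. These intervals cover $[-q,q]$, and omitting any one of them opens a hole.

**Proposition 4.2.** *The polynomial $F-\rho$ does not belong to $\Sigma(e_1)+\dots+\Sigma(e_q)$.*

*Proof.* **Step 1: new coordinates and two minimizers.** Set $W_k:=Y_k^2+b_k(Z)$. Every polynomial that is even in each $Y_k$ is, in a unique way, a polynomial in $(Z,W)$. In particular,

$$F=Z^2+(q+2)^2\|W\|^2.$$

The real points $(z,y)$ map onto

$$\Omega:=\{(z,w)\mid w_l\ge b_l(z)\text{ for all }l\}.$$

Let $\Omega_k\supset\Omega$ be the set obtained by omitting the $k$th inequality.

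For fixed $z$, the minimum of $F$ over $\Omega$ is attained at $w_k=\max(b_k(z),0)$. Call this minimum $\varphi(z)$. The function $\varphi$ is continuous and even, and $\varphi(z)\ge z^2$. If $|z|\le q$, then $|z-\zeta_k|\le1$ for some $k$, so $\varphi(z)\ge(q+2)^2$. On the other hand, $\varphi(q+1)=(q+1)^2$.

Consequently $\rho>0$, and $F$ attains the value $\rho$ at two points

$$p^\pm=(\pm z_0,w^\pm)\in\Omega,\qquad z_0>q,\qquad w_k^\pm=\max(b_k(\pm z_0),0)\ge0.\tag{4.7}$$

**Step 2: symmetrization.** Suppose that $F-\rho=\sum_kh_k$ with $h_k\in\Sigma(e_k)$. By (2.1), $h_k=\sum G_{il}Y_k^{i+l}$ for a positive semidefinite polynomial matrix $G$, depending on $k$, that does not involve $Y_k$.

Average the identity over all sign changes of $Y_1,\dots,Y_q$. This makes the entries of $G$ even in the other leaf variables, and it removes the terms with $i+l$ odd. Separating the even indices from the odd ones gives

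$$F-\rho=\sum_{k=1}^q(Q_k+R_k)\qquad\text{in }\mathbb R[Z,W],\tag{4.8}$$

where

$$Q_k=\sum_{i,l}G_{2i,2l}\,(W_k-b_k)^{i+l},\qquad R_k=(W_k-b_k)\sum_{i,l}G_{2i+1,2l+1}\,(W_k-b_k)^{i+l}.$$

The matrix $G$ does not involve $W_k$, and it is positive semidefinite on $\Omega_k$. Hence $R_k\ge0$ on $\Omega$, while $Q_k\ge0$ on the larger set $\Omega_k$. All the summands in (4.8) vanish at $p^+$ and $p^-$.

**Step 3: the summands are convex quadratics.** Let $z\neq0$ and $w\in\mathbb R^q$. Each $b_l$ is a quadratic with negative leading coefficient, so $(\tau z,\tau w)\in\Omega$ for large $\tau$. For such $\tau$, every summand $S$ in (4.8) satisfies

$$0\le S(\tau z,\tau w)\le\tau^2\big(z^2+(q+2)^2\|w\|^2\big).$$

Thus the homogeneous parts of $S$ of degree greater than two vanish at $(z,w)$, and the quadratic part is nonnegative there. Such points are dense. It follows that $S$ is a convex polynomial of degree at most two in $(Z,W)$.

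**Step 4: the summands are nonnegative everywhere.** The factor $W_k-b_k(Z)$ has degree two, so $R_k$ is a constant multiple of it. One of the numbers $\pm z_0$ is at distance greater than $2$ from $\zeta_k$. At the corresponding point $p^\pm$ this factor is positive, while $R_k$ vanishes. Hence $R_k=0$.

By convexity, $Q_k\le0$ on the segment $[p^-,p^+]$. Since $|\zeta_k|<z_0$, the segment contains a point $(\zeta_k,w)$. For $l\ne k$, (4.7) gives

$$w_l\ge0>-2\ge b_l(\zeta_k).$$

This point is therefore interior to $\Omega_k$, where $Q_k\ge0$. It is a local minimizer of $Q_k$ with value zero. By convexity, $Q_k\ge0$ on all of $\mathbb R^{q+1}$.

Evaluating (4.8) at $(z,w)=(0,0)$ now gives $-\rho\ge0$, a contradiction. $\square$

### 4.3. Proof of Theorem 3.2

**Upper bound.** By Assumption 3.1, $\mathbf K$ is a product of semi-algebraic sets $\mathbf K_C$, one for each component $C$. Shifting constants as in Corollary 3.4 gives $P_d(\mathbf K)=\sum_CP_d(\mathbf K_C)$, where each summand uses the blocks contained in $C$. Point evaluations show that the summand for $C$ is $|C|$-representable. Lemma 6.2 gives $\nu(P_d(\mathbf K))\le c$.

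**Lower bound.** Only the nonempty interior of $\mathbf K$ will be used. Let $C$ be a largest component. The polynomials of $P_d(\mathbf K)$ in the variables of $C$ form a linear section of that cone. This section is the sparse nonnegative cone of the projection of $\mathbf K$, and the projection has nonempty interior. By Lemma 6.2, we may assume that the graph is connected and $c=n$.

Suppose that $P_d(\mathbf K)$ is $(n-1)$-representable. Let $v_j$ be the finitely many vectors given by Proposition 4.1.

First let $n=2$ and $d\ge6$. A univariate polynomial matrix that is positive semidefinite on $\mathbb R$ has the form $B^\top B$ for a polynomial matrix $B$ [4]. Hence every $\Sigma(v_j)$ consists of s.o.s. polynomials. The Motzkin polynomial $X_1^4X_2^2+X_1^2X_2^4-3X_1^2X_2^2+1$ is nonnegative and not s.o.s., which contradicts (4.1).

Now let $n=q+1\ge3$ and $d\ge4$. Rename the variables $X_0,\dots,X_q$. Choose a spanning tree rooted at $0$, and write $k^-$ for the parent of $k\ge1$. Rescaling the variables preserves $P_d(\mathbb R^n)$. After a generic rescaling we may therefore assume that no $v_j$ is a multiple of $(1,\dots,1)$.

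For $\delta>0$, define the linear map $L_\delta x=(z,y)$ by

$$z=x_0,\qquad y_k=\delta^{-k}(x_k-x_{k^-}),\quad k=1,\dots,q.$$

Its inverse is given by

$$x_k=z+\sum_l\delta^ly_l,\tag{4.9}$$

where $l$ runs over the vertices other than $0$ on the path from $0$ to $k$.

For each $j$ there is a largest index $k(j)$ among those $k$ with $(v_j)_k\ne(v_j)_{k^-}$. As $\delta\to0$, the line $\mathbb RL_\delta v_j$ converges to $\mathbb Re_{k(j)}$.

Fix $\eta>0$. With $F$ and $\rho$ as in (4.6), write

$$F_\eta:=F-\rho+\eta\Big(1+Z^4+\sum_kY_k^4\Big)=\sum_{k=1}^q\phi_k(Z,Y_k),$$

where each $\phi_k$ has degree at most four. Put

$$f_\delta(X):=\sum_{k=1}^q\phi_k\big(X_{k^-},\ \delta^{-k}(X_k-X_{k^-})\big).$$

Every edge of the tree lies in a block, so $f_\delta\in V_4$. By (4.9), $f_\delta\circ L_\delta^{-1}\to F_\eta$ coefficientwise as $\delta\to0$.

Every monomial of degree at most four is bounded in absolute value by $1+z^4+\sum y_k^4$, and $F_\eta$ is at least $\eta$ times this quantity. Hence $f_\delta\ge0$ on $\mathbb R^n$ for small $\delta$. By (4.1),

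$$f_\delta\circ L_\delta^{-1}\in\sum_j\Sigma(L_\delta v_j).$$

Letting $\delta\to0$ in Lemma 6.4 gives $F_\eta\in\Sigma(e_1)+\dots+\Sigma(e_q)$. Letting $\eta\to0$ in the same lemma places $F-\rho$ in that cone. This contradicts Proposition 4.2. $\square$

## 5. Conclusion

For compact problems with the running intersection property, small blocks suffice for convergence. For quartics on a set with nonempty interior, an exact description behaves quite differently: a connected pattern on $n\ge3$ variables needs $n$ parameters, however small its blocks are. The passage to the limit in Lasserre's gluing argument therefore cannot be replaced by finitely many LMIs and exact moment constraints in fewer variables.

On $\mathbb R^n$, Theorem 3.2 and Corollary 3.4 determine $\nu$ for every pattern and every even degree. For constrained sets we have not classified the cases $d\le3$, or $c=2$ with $d\in\{4,5\}$. Corollary 3.5 shows that for quadratic objectives the answer depends on the constraints.

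## 6. Appendix

### 6.1. Families of LMIs

**Lemma 6.1.** *Let $\mathcal A$ be semi-algebraic, and let $\mathcal K=\mathcal K(\mathcal A)\subset\mathbb R^k$ have nonempty interior. Then $\mathcal K=\mathcal K(\mathcal A')$ for a semi-algebraic set $\mathcal A'$ with $\dim\mathcal A'\le\dim\mathcal A$, such that every $\ell\in\mathcal K^*$ has the form*

$$\ell(a)=\sum_{j=1}^k\xi_j^\top A_j(a)\,\xi_j,\qquad A_j\in\mathcal A',\quad\xi_j\in\mathbb R^N.$$

*Proof.* Let $\mathcal K$ contain the closed ball of radius $r>0$ around $a_0$. For $A\in\mathcal A$ and $\|a\|\le1$,

$$-A(a_0)\preceq rA(a)\preceq A(a_0).\tag{6.1}$$

In particular $\ker A(a_0)\subset\ker A(a)$. Let $R_A$ be the square root of the pseudo-inverse of $A(a_0)$. The pencil $R_AA(\cdot)R_A$ defines the same LMI as $A$ and depends semi-algebraically on $A$. By (6.1), these pencils form a bounded set. Let $\mathcal A'$ be its closure.

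Then $\mathcal A'$ is compact, $\dim\mathcal A'\le\dim\mathcal A$, and $\mathcal K(\mathcal A')=\mathcal K$. For every $A\in\mathcal A'$, the matrix $A(a_0)$ is an orthogonal projection and $A(a)=A(a_0)A(a)A(a_0)$, because these properties pass to limits.

Consider the linear forms $\xi^\top A(\cdot)\xi$ with $A\in\mathcal A'$, $\|\xi\|=1$ and $A(a_0)\xi=\xi$. They form a compact set, and each takes the value $1$ at $a_0$. The convex cone they generate is therefore closed. Its dual is $\mathcal K$, so it equals $\mathcal K^*$. Carathéodory's theorem bounds the number of terms by $k$. $\square$

**Lemma 6.2.** *Linear images, linear preimages, finite products and closures of $m$-representable cones are $m$-representable.*

*Proof.* For images this is immediate. For the preimage of $\pi(\mathcal K(\mathcal A))$ under $T$, impose the same LMIs on the subspace $\{(x,a)\mid Tx=\pi(a)\}$ and project to $x$. For a product, let each pencil act on its own factor, pad the matrices with zeros, and take the union of the families. A finite union does not increase the largest dimension.

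For the closure of $\pi(\mathcal K)$, assume that $\mathcal K$ has nonempty interior and take $\mathcal A'$ from Lemma 6.1. If $\mathcal K\cap\ker\pi$ is a subspace, then $\pi(\mathcal K)$ is closed [14, Theorem 9.1].

Otherwise choose $a_1\in\mathcal K\cap\ker\pi$ with $-a_1\notin\mathcal K$, and put $\mathcal K_1:=\overline{\mathcal K+\mathbb Ra_1}$. The cones $\pi(\mathcal K_1)$ and $\pi(\mathcal K)$ have the same closure. By Lemma 6.1, the dual $\mathcal K_1^*=\mathcal K^*\cap a_1^\perp$ is generated by the forms $\xi^\top A(\cdot)\xi$ with $A\in\mathcal A'$ and $A(a_1)\xi=0$.

Thus $\mathcal K_1$ is defined by the pencils $\Pi_AA(\cdot)\Pi_A$, where $\Pi_A$ is the orthogonal projection onto $\ker A(a_1)$. They form a semi-algebraic family of dimension at most $m$. The lineality space of $\mathcal K_1$ is strictly larger than that of $\mathcal K$. After at most $k$ repetitions we reach the closed case. $\square$

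### 6.2. Two compactness results

**Lemma 6.3.** *Let $\mathcal V$ be a finite-dimensional space of analytic functions on a connected neighborhood of $0$. Let $h_s\in\mathcal V$ and $\varepsilon_s\downarrow0$. If the functions $u\mapsto h_s(\varepsilon_su)$ are uniformly bounded on the unit ball, then a subsequence converges locally uniformly to a polynomial.*

*Proof.* Choose a basis $(\beta_i)$ of $\mathcal V$ adapted to the filtration by order of vanishing at $0$. The lowest homogeneous parts $p_i$ of the $\beta_i$ are then linearly independent. With $d_i:=\deg p_i$, we have $\varepsilon^{-d_i}\beta_i(\varepsilon u)\to p_i(u)$ locally uniformly. Write

$$h_s(\varepsilon_su)=\sum_ic_{s,i}\,\varepsilon_s^{-d_i}\beta_i(\varepsilon_su).$$

If the vectors $c_s$ were unbounded, dividing by $\|c_s\|$ and passing to a subsequence would give a nontrivial linear relation among the $p_i$. So they are bounded, and a convergent subsequence gives the result. $\square$

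**Lemma 6.4.** *Let $f_s\to f$ in the space of polynomials of degree at most four. For $j=1,\dots,k$, let the lines $\mathbb Rv_{j,s}$ converge to $\mathbb Rv_j$. If $f_s\in\sum_j\Sigma(v_{j,s})$ for all $s$, then $f\in\sum_j\Sigma(v_j)$.*

*Proof.* Write $f_s=\sum_jh_{j,s}$ with $h_{j,s}\in\Sigma(v_{j,s})$. There is a constant $C$ such that $0\le h_{j,s}(x)\le C(1+\|x\|^2)^2$ for all $j$, $s$ and $x$.

Fix $j$, and choose orthogonal matrices $O_s$ whose last column spans $\mathbb Rv_{j,s}$. Along a subsequence they converge to a matrix $O$ whose last column spans $\mathbb Rv_j$. By (2.1),

$$h_{j,s}(O_s(u,t))=\sum_{i,l}G^s_{il}(u)\,t^{i+l},\qquad G^s(u)\succeq0.$$

A row of $G^s$ vanishes if its diagonal entry does. The last nonzero diagonal entry is therefore the leading coefficient in $t$. Since the degree in $t$ is at most four, we may take $0\le i,l\le2$.

Integrating over $t\in[-1,1]$ gives $\operatorname{tr}G^s(u)\le C'(1+\|u\|^2)^2$, with $C'$ independent of $s$. The entries of $G^s$ thus have degree at most four and bounded coefficients. Along a further subsequence, $G^s$ converges to a polynomial matrix that is positive semidefinite everywhere. Hence $h_{j,s}$ converges to an element of $\Sigma(v_j)$. Doing this for each $j$ proves the lemma. $\square$
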